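# Optimal Domain Conditions for the Strong Fuzzy Sum Formula for Convex Functions

Claude

*Autonomous unpublished manuscript*

The strong fuzzy sum formula describes the subdifferential of a finite sum of lower semicontinuous convex functions on a Banach space through norm limits of sums of nearby subgradients. We determine which domains, having a point in common, force this formula to hold. Apart from a joint weak compactness condition there is exactly one possibility: the differences of the domains generate a cone which is a linear space, and the functionals of the ambient space are norm dense in the dual of this space, taken for its natural complete norm. When both conditions fail, we construct functions with the same domains for which the formula fails at any prescribed common point. For pairs of functions on $L^1(\mathbb R)$ with domain $L^1\cap L^p$, the formula always holds if $1\le p<\infty$ and can fail if $p=\infty$.

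*Keywords:* Subdifferential, convex function, fuzzy sum rule, qualification condition, decoupling, nonreflexive space

*Mathematics Subject Classification:* 52A41, 49J52, 46B10

## 1. Introduction

Building on work of Attouch, Baillon and Théra [1], Thibault [13] and Penot [12], Jules and Lassonde [10] arranged the sum formulas of convex analysis in three levels of accuracy. Let $f=(f_1,\dots,f_k)$ be lower semicontinuous convex functions on a Banach space $X$ whose domains have a common point. A subgradient of their sum at $x$ is always a weak* limit of sums of subgradients at nearby points. If the family is *decouplable*, the limit may be taken in norm:

$$\partial\Big(\sum_{i=1}^k f_i\Big)(x)=\|\cdot\|_*\text{–}\limsup_{x_i\xrightarrow{+}x}\ \sum_{i=1}^k\partial f_i(x_i). \tag{1}$$

Under a condition of Robinson–Rockafellar type no limit is needed:

$$\partial\Big(\sum_{i=1}^k f_i\Big)(x)=\sum_{i=1}^k\partial f_i(x). \tag{2}$$

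In [10, Propositions 3.1 and 3.2], decouplability is derived from inf-compactness and, for two functions, from the condition $0\in\operatorname{cor}(\operatorname{dom}f_1-\operatorname{dom}f_2)$. The latter already gives (2). This suggests two questions. In the absence of compactness, is there a condition on the domains which gives (1) without giving (2)? If so, what is the weakest one? We answer both.

Put $E=X^{k-1}$, define $L:X^k\to E$ by $L(x_1,\dots,x_k)=(x_1-x_k,\dots,x_{k-1}-x_k)$, and set

$$P=\mathbb R_+\,L(\operatorname{dom}f_1\times\dots\times\operatorname{dom}f_k),\qquad Z=P-P .$$

For $k=2$, $P$ is the cone generated by $\operatorname{dom}f_1-\operatorname{dom}f_2$. The space $Z$ need not be closed in $E$. It does carry a complete norm, unique up to equivalence, for which its inclusion in $E$ is continuous. We write $Z^*$ for the corresponding dual and consider the following two conditions.

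**(WC)** *Every bounded sequence $x_n=(x_{1,n},\dots,x_{k,n})$ with $Lx_n\to0$ and $\sup_{i,n}f_i(x_{i,n})<\infty$ has a weakly convergent subsequence.*

**(ND)** *$P=Z$, and the restriction map $E^*\to Z^*$ has norm dense range.*

The range of the restriction map is always weak* dense. It is all of $Z^*$ exactly when $Z$ is closed, which together with $P=Z$ is the Attouch–Brezis condition [2] for (2). Condition (ND) depends only on the domains and asks for the intermediate degree of density.

Our main result, Theorem 4.1, has two parts. Each of (WC) and (ND) implies decouplability, hence (1). If both fail, then at any prescribed common point of the domains, (1) fails for some lower semicontinuous convex functions $g_i\ge f_i$ with $\operatorname{dom}g_i=\operatorname{dom}f_i$. It fails even with the least restrictive side condition considered in [10].

In particular, if the common domain contains a closed bounded convex set which is not weakly compact, then (ND) is necessary and sufficient for (1) to hold for all functions with the given domains. No assumption is made on the Banach space, and the domains need not be closed. The necessity concerns the whole class of functions with these domains, since an individual family may satisfy (1) for reasons of its own.

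The closest earlier results are the following. Ernst and Théra [5] showed that the interiority condition is necessary, in a similar sense, for the exact formula (2). Correa, Hantoute and López [4, Theorem 5] showed that a given pair satisfies the strong formula everywhere if and only if $(f_1+f_2)^{**}=f_1^{**}+f_2^{**}$. The sufficient conditions they give for this identity are reflexivity and hypotheses which already imply (2); see also [14]. Recent developments of the decoupling method are in [6, 8]. To our knowledge, both the sufficiency of (ND) and the necessity of the alternative "(WC) or (ND)" are new.

Section 2 proves sufficiency and Section 3 contains the constructions. Section 4 collects the resulting characterizations and applies them to examples.

**Notation.** Throughout, $X$ is a real Banach space, $k\ge2$, products carry the maximum norm, and $B_r$ is the closed ball of radius $r$ about $0$ in $X$. A *family* is a $k$-tuple of lower semicontinuous convex functions $X\to\mathbb R\cup\{\infty\}$ whose domains have a common point. A family $g$ is *admissible for* $f$ if $g_i\ge f_i$ and $\operatorname{dom}g_i=\operatorname{dom}f_i$ for all $i$. The adjoint $L^*$ maps $E^*$ onto the set of $k$-tuples in $X^*$ with sum zero.

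Consider nets with $x_{i,\nu}^*\in\partial f_i(x_{i,\nu})$, $x_{i,\nu}\to x$ and $\|\sum_i x^*_{i,\nu}-x^*\|\to0$. The right-hand side of (1), denoted by $\Sigma^+(f;x)$, is the set of $x^*$ obtained from such nets satisfying, for each $i$,

$$f_i(x_{i,\nu})\to f_i(x),\quad \operatorname{diam}(x_{1,\nu},\dots,x_{k,\nu})\,\|x_{i,\nu}^*\|\to0,\quad \Big\langle\sum_jx^*_{j,\nu},x_{i,\nu}-x\Big\rangle\to0 .$$

The set $\Sigma^d(f;x)$ is obtained by requiring instead only that

$$\sum_i f_i(x)\le\limsup_\nu\sum_i\big(f_i(x_{i,\nu})-\langle x^*_{i,\nu},x_{i,\nu}-x\rangle\big). \tag{3}$$

By [10, Proposition 2.3], for every $x\in X$,

$$\Sigma^+(f;x)\subset\Sigma^d(f;x)\subset\partial\Big(\sum_if_i\Big)(x). \tag{4}$$

## 2. Qualification conditions

### 2.1. The Banach space generated by the domains

A common translation of the functions affects neither $P$ nor (WC). We may therefore place the origin at any common point of the domains. For $r>\max(0,f_1(0),\dots,f_k(0))$, put

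$$A_i=\{x\in B_r\mid f_i(x)\le r\},\qquad A=A_1\times\dots\times A_k,\qquad U=L(A). \tag{5}$$

The set $A$ is closed, bounded and convex, and contains $0$. Hence $U$ is bounded, contains $0$, and is *$\sigma$-convex*: it contains $\sum_jt_jd_j$ whenever $d_j\in U$, $t_j\ge0$ and $\sum_j t_j=1$.

If $x\in\operatorname{dom}f_i$, then $tx\in A_i$ for small $t>0$. Thus

$$\operatorname{dom}f_i\subset\mathbb R_+A_i,\qquad P=\mathbb R_+U. \tag{6}$$

The next two lemmas are standard functional analysis.

**Lemma 2.1.** (a) *The gauge $\|\cdot\|_Z$ of $U-U$ is a complete norm on $Z$ for which the inclusion in $E$ is continuous. Any two norms with these properties are equivalent.*

(b) *If the $\|\cdot\|_Z$-closure of $U$ is a neighborhood of $0$ in $Z$, then so is $U$. This is the case when $P=Z$.*

**Proof.** (a) The set $V=U-U$ is symmetric, bounded in $E$, $\sigma$-convex and absorbing in $Z$. Its gauge is therefore a norm which dominates a multiple of $\|\cdot\|_E$. If $e_j\in2^{-j}V$, then $\sum_je_j$ converges in $E$ and $\sum_{j>n}e_j\in2^{-n}V$. This proves completeness. Uniqueness follows from the closed graph theorem.

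(b) Suppose that the closure of $U$ contains the closed ball of radius $\delta$, and let $\|e\|_Z\le\delta/2$. Choose successively $d_j\in U$ with $\|e-\sum_{j=1}^n2^{-j}d_j\|_Z\le2^{-n-1}\delta$. Then $e\in U$ by $\sigma$-convexity. If $P=Z$, the closure of $U$ is closed, convex and absorbing, so it is a neighborhood of $0$ by Baire's theorem. $\square$

In particular, the sets $U$ obtained from the various values of $r$ are all bounded in $Z$. Let $W$ denote the norm closure in $Z^*$ of $\{u|_Z\mid u\in E^*\}$.

**Lemma 2.2.** *A functional $\mu\in Z^*$ belongs to $W$ if and only if $\mu(e_n)\to0$ for every sequence $(e_n)$ which is bounded in $Z$ and tends to $0$ in $E$.*

**Proof.** The property holds for restrictions of elements of $E^*$ and passes to norm limits. Conversely, suppose that $\mu$ has the property and let $\varepsilon>0$. There is $N>0$ with

$$|\mu(e)|\le\varepsilon\|e\|_Z+N\|e\|_E\qquad(e\in Z).$$

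Otherwise there would be $e_n$ with $\|e_n\|_Z=1$ and $|\mu(e_n)|>\varepsilon+n\|e_n\|_E$, and such a sequence contradicts the property.

Apply the Hahn–Banach theorem to the subspace $\{(e,e)\mid e\in Z\}$ of $Z\times E$. It gives $\mu=\mu_1+u|_Z$ with $\|\mu_1\|\le\varepsilon$ and $u\in E^*$. $\square$

### 2.2. Decouplability

Following [10], $\{f_1,\dots,f_k\}$ is *decouplable* at $0$ if, for all small $\lambda>0$,

$$\lim_{\delta\searrow0}\ \inf_{B_{\lambda+\delta}}\sum_if_i=\lim_{\delta\searrow0}\ \inf\Big\{\sum_if_i(x_i)\ \Big|\ x_i\in B_{\lambda+\delta},\ \operatorname{diam}(x_1,\dots,x_k)\le\delta\Big\}. \tag{7}$$

The definition at other points is obtained by translation. One says that $\{f_1,\dots,f_k,X^*\}$ is decouplable if $\{f_1,\dots,f_k,x^*\}$ is decouplable for each $x^*\in X^*$.

**Proposition 2.3.** *If a family $f$ satisfies* (WC) *or* (ND), *then $\{f_1,\dots,f_k,X^*\}$ is decouplable at every point of $\bigcap_i\operatorname{dom}f_i$.*

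**Proof.** Let the point be $0$. By [10, Proposition 3.1(b)], decouplability of $\{f_1,\dots,f_k+x^*\}$ implies that of $\{f_1,\dots,f_k,x^*\}$. Adding $x^*$ to $f_k$ preserves both (WC) and (ND), so it is enough to prove (7).

For $\rho>0$ define the convex function

$$v_\rho(e)=\inf\Big\{\sum_if_i(x_i)\ \Big|\ x_i\in B_\rho,\ L(x_1,\dots,x_k)=e\Big\}\qquad(e\in E).$$

It is bounded below, since each $f_i$ is bounded below on $B_\rho$. We claim that it is lower semicontinuous at $0$ in $E$.

Let $e_n\to0$ in $E$ with $v_\rho(e_n)<c$, where $c\in\mathbb R$. Write $e_n=Lx_n$ with $x_{i,n}\in B_\rho$ and $\sum_if_i(x_{i,n})<c$. Then $\sup_{i,n}f_i(x_{i,n})<\infty$. We must show that $v_\rho(0)\le c$.

Under (WC), a subsequence of $(x_n)$ converges weakly to a point $(y,\dots,y)$ with $y\in B_\rho$. Weak lower semicontinuity gives $v_\rho(0)\le\sum_if_i(y)\le c$.

Under (ND), take $r\ge\rho$ in (5) so large that all $x_n$ belong to $A$. We have $v_\rho\le kr$ on $(\rho/r)U$, which is a neighborhood of $0$ in $Z$ by Lemma 2.1. Hence $v_\rho|_Z$ has a subgradient $\mu\in Z^*=W$ at $0$, and

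$$c>v_\rho(e_n)\ge v_\rho(0)+\mu(e_n).$$

Since $e_n\in U$, Lemma 2.2 gives $\mu(e_n)\to0$. This proves the claim.

Now $\|L(x_1,\dots,x_k)\|\le\operatorname{diam}(x_1,\dots,x_k)$. By the claim, the right-hand side of (7) is at least $v_\rho(0)=\inf_{B_\rho}\sum_if_i$ for every $\rho>\lambda$. Letting $\rho\searrow\lambda$ gives one inequality in (7). The other follows by taking $x_1=\dots=x_k$. $\square$

**Remark 2.4.** Condition (WC) holds if one of the functions is weakly inf-compact on balls, and in particular if $X$ is reflexive. That half of the proposition is the argument behind [10, Proposition 3.1(a)]. The Robinson–Rockafellar condition is the case $P=E$ of (ND).

The density required in (ND) means that the second adjoint of the inclusion $Z\to E$ is injective. This property is familiar from the theory of tauberian operators [11].

## 3. Counterexamples with prescribed domains

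### 3.1. Two ways in which (ND) can fail

We keep the notation (5). Let $\overline U$ be the closure of $U$ in $E$, let

$$U^\circ=\{u\in E^*\mid\langle u,d\rangle\le1\text{ for all }d\in U\},$$

and let $\Lambda$ be the weak* closure of $U^\circ|_Z$ in $Z^*$. Every $u\in E^*$ with $\|u|_Z\|\le1$ belongs to $U^\circ$.

The functionals in $U^\circ$ are bounded above on $U$, and $U$ spans $Z$. By the uniform boundedness theorem, $\Lambda$ is therefore bounded unless the following holds:

**(I)** *There are $d\in U$ and $u_m\in U^\circ$ with $\langle u_m,d\rangle\to-\infty$.*

If $\Lambda$ is bounded by $M\ge1$, then

$$-\Lambda\subset M\Lambda,\qquad -U\subset M\overline U, \tag{8}$$

the second inclusion by the bipolar theorem. In this situation we consider:

**(II)** *$\Lambda$ is bounded, and there are $\mu\in\Lambda$ and $d_n\in U$ such that $d_n\to0$ in $E$ but $\mu(d_n)\not\to0$.*

**Proposition 3.1.** *If* (ND) *fails, then* (I) *or* (II) *holds.*

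**Proof.** Suppose that neither (I) nor (II) holds. Then $\Lambda$ is weak* compact and bounded by some $M\ge1$. Put $q(e)=\max_{\mu\in\Lambda}|\mu(e)|$ for $e\in Z$. By the bipolar theorem, for $\delta>0$,

$$q(e)\le\delta\quad\Longrightarrow\quad\pm e\in\delta\overline U. \tag{9}$$

Consider a sequence which lies in a fixed positive multiple of $U$ and tends to $0$ in $E$. Viewed in $C(\Lambda)$, it is bounded and, since (II) fails, pointwise null. It is thus weakly null by dominated convergence. By Mazur's theorem it has convex combinations on which $q$ is arbitrarily small.

(1) *We show that $P=Z$.* Fix $d\in U$ and put $e_0=d$ and $\delta_j=2^{-j}M$, so that $q(e_0)\le\delta_0$.

Suppose that $e_j\in P$ and $q(e_j)\le\delta_j$. By (9) there are $w_n\in U$ with $e_j+\delta_jw_n\to0$ in $E$. This sequence lies in a fixed multiple of $U$. Some convex combination $v_j\in U$ of the $w_n$ therefore satisfies $q(e_j+\delta_jv_j)\le\delta_{j+1}$. Set $e_{j+1}=e_j+\delta_jv_j\in P$.

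By (9), $e_j\to0$ in $E$. Hence $-d=\sum_{j\ge0}\delta_jv_j\in2MU$, by $\sigma$-convexity. It follows that

$$U-U\subset(1+2M)U, \tag{10}$$

and in particular $P=Z$.

(2) *We show that $W=Z^*$.* By (10), every bounded sequence of $Z$ lies in a positive multiple of $U$. The failure of (II) and Lemma 2.2 then give $\Lambda\subset W$.

On the other hand, the restrictions $u|_Z$ of norm at most $1$ belong to $\Lambda$ and are norm dense in the closed unit ball of $W$. That ball is consequently equal to $\{\mu\in\Lambda\mid\|\mu\|\le1\}$, which is weak* closed. By the Krein–Šmulian theorem, $W$ is weak* closed. Since $W$ separates the points of $Z$, we have $W=Z^*$. Thus (ND) holds. $\square$

### 3.2. Failure of the strong formula

**Proposition 3.2.** *Let $f$ be a family satisfying neither* (WC) *nor* (ND). *For every $x_0\in\bigcap_i\operatorname{dom}f_i$ and every $\gamma>0$ there is an admissible family $g$ such that*

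$$0\in\partial\Big(\sum_ig_i\Big)(x_0),\qquad\text{while}\qquad\|x^*\|\ge\gamma\ \text{ for all }x^*\in\Sigma^d(g;x_0).$$

**Proof.** Let $x_0=0$. Choose a sequence $(y_n)$ in $X^k$ witnessing the failure of (WC), and take $r$ in (5) so large that all $y_n$ belong to $A$. Apply Proposition 3.1 with this $r$.

In case (I), write $d=Lb$ with $b\in A$ and put $b_n=b/n$. In case (II), write $d_n=Lb_n$ with $b_n\in A$. In both cases $b_n\in A$ and $Lb_n\to0$. Let $Y$ be the closed linear span of all the components of the $y_n$ and $b_n$. It is separable.

(1) *Functionals detecting the lack of compactness.* Since $Ly_n\to0$, the sequence $(y_{k,n})_n$ has no weakly convergent subsequence. By the Eberlein–Šmulian theorem it has a weak* cluster point $z\in X^{**}\setminus X$. Fix $0<\theta<\operatorname{dist}(z,X)$.

For a finite-dimensional subspace $F\subset X$, the norm of $z$ on $F^\perp$ is $\operatorname{dist}(z,F)>\theta$. We can thus choose $\ell_m\in X^*$ with $\|\ell_m\|\le1$ and $\langle z,\ell_m\rangle>\theta$, vanishing on the first $m$ terms of a fixed dense sequence of $Y$. Then $\ell_m\to0$ pointwise on $Y$, and so

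$$\limsup_m|\langle\ell_m,x\rangle|\le\operatorname{dist}(x,Y)\qquad(x\in X). \tag{11}$$

Pass to a subsequence of $(y_n)$ such that $\langle\ell_m,y_{k,n}\rangle>\theta$ for $m\le n$. Then $\liminf_n\langle\ell_m,y_{i,n}\rangle\ge\theta$ for all $i$ and $m$.

(2) *Combining the two failures.* We construct $a_n\in A\cap Y^k$, $u_m\in U^\circ$ and $c>0$ such that $La_n\to0$ and

$$\liminf_n\langle\ell_m,a_{i,n}\rangle>\theta/2\quad\text{for all }i,m, \tag{12}$$

$$\limsup_m\langle u_m,La_n\rangle\le-c\quad\text{for all }n. \tag{13}$$

Fix $t\in(0,1)$ with $(1-t)\theta-tr>\theta/2$. Each of the two choices $a_n=y_n$ and $a_n=(1-t)y_n+tb_n$ lies in $A\cap Y^k$ and satisfies $La_n\to0$ and (12).

In case (I), make the second choice and use the functionals $u_m$ of (I). For fixed $n$,

$$\langle u_m,La_n\rangle\le1+\frac tn\langle u_m,d\rangle\longrightarrow-\infty,$$

so (13) holds with $c=1$.

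In case (II), make the first choice if $\mu(Ly_n)\not\to0$ and the second otherwise. Either way, $\mu(La_n)\not\to0$. By (8) we may replace $\mu$ by $-\mu/M$ if necessary. After passing to a subsequence we then have $\mu(La_n)\le-2c$ for all $n$ and some $c>0$. By the definition of $\Lambda$, there are $u_m\in U^\circ$ with $\langle u_m,La_n\rangle\le-c$ for $n\le m$. This gives (13).

(3) *Interlacing the sequences.* Write $L^*u_m=(u_{1,m},\dots,u_{k,m})$. Since every $A_j$ contains $0$,

$$\sum_iu_{i,m}=0,\qquad u_{i,m}\le1\ \text{ on }A_i. \tag{14}$$

The interval $[-\infty,1]$ is compact. Passing to a subsequence of $(u_m)$, and then of $(a_n)$, we may assume that the limits

$$\alpha_i(n)=\lim_m\langle u_{i,m},a_{i,n}\rangle,\qquad\alpha_i=\lim_n\alpha_i(n)$$

exist in this interval. By (13), $\sum_i\alpha_i\le-c$. Choose real numbers $\beta_i>\alpha_i$ with $\sum_i\beta_i<0$. Discard finitely many $n$ so that $\alpha_i(n)<\beta_i$ for all $i$ and $n$.

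Take $N>0$ with $1-N\theta/2\le\min_i\beta_i$, and put $w_{i,m}=u_{i,m}-N\ell_m$. Consider the inequalities

$$\langle w_{i,m},a_{i,n}\rangle\le\beta_i\qquad(i=1,\dots,k). \tag{15}$$

For fixed $m$, they hold for all large $n$, by (12) and (14). For fixed $n$, they hold for all large $m$, because $a_{i,n}\in Y$ and so the left-hand side tends to $\alpha_i(n)$.

We can therefore select indices alternately, in the order $m_1,n_1,m_2,n_2,\dots$, so that both sequences increase strictly and (15) holds for every pair $(m_j,n_l)$.

(4) *The functions.* Define

$$\varphi_i(x)=\sup_j\,\langle w_{i,m_j},x\rangle+N\operatorname{dist}(x,Y).$$

These functions are lower semicontinuous and sublinear, and vanish at $0$. By (14), $\varphi_i\le1+2Nr$ on $A_i$. Hence $\varphi_i$ is finite on $\operatorname{dom}f_i$, by (6). By (15), $\varphi_i(a_{i,n_l})\le\beta_i$ for all $l$.

For every $x\in X$ and every $j$, (14) gives

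$$\sum_i\varphi_i(x)\ge kN\big(\operatorname{dist}(x,Y)-\langle\ell_{m_j},x\rangle\big).$$

Letting $j\to\infty$ and using (11), we obtain $\sum_i\varphi_i\ge0$ on $X$.

Choose $s>0$ with $s\sum_i\beta_i=-\gamma r$. Choose $R\ge r$ with $R+s\beta_i\ge r$ for all $i$, and set

$$g_i=\max(f_i,\ R+s\varphi_i).$$

The family $g$ is admissible. We have $g_i(0)=R$ and $\sum_ig_i\ge kR$, so $0\in\partial(\sum_ig_i)(0)$. Moreover,

$$\sum_ig_i(a_{i,n_l})\le kR-\gamma r\qquad\text{for all }l. \tag{16}$$

(5) *The limiting set.* Let $x^*\in\Sigma^d(g;0)$, with associated nets $(x_{i,\nu},x^*_{i,\nu})$. Put

$$s_\nu^*=\sum_ix^*_{i,\nu},\qquad\kappa_\nu=\sum_i\big(g_i(x_{i,\nu})-\langle x^*_{i,\nu},x_{i,\nu}\rangle\big).$$

The subgradient inequalities and (16) give

$$kR-\gamma r\ \ge\ \kappa_\nu+\langle s^*_\nu,a_{k,n_l}\rangle+\sum_i\langle x^*_{i,\nu},a_{i,n_l}-a_{k,n_l}\rangle .$$

For fixed $\nu$, the last sum tends to $0$ as $l\to\infty$. Hence $kR-\gamma r\ge\kappa_\nu-r\|s^*_\nu\|$. By (3), $\limsup_\nu\kappa_\nu\ge kR$. Since $s_\nu^*\to x^*$ in norm, it follows that $\|x^*\|\ge\gamma$. $\square$

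**Remark 3.3.** Steps (1) and (3) adapt the triangular constructions of James [9] and the idea of Grothendieck's double limit criterion.

The simplest instance of the mechanism is on $\mathbb R\times c_0$. Let $\varphi_1(t,y)=\sup_m(-mt-y_m)$, and let $\varphi_2$ be the indicator function of $\{t=0\}$. Their sum is nonnegative. Yet if $y^{(n)}$ consists of $n$ ones followed by zeros, then

$$\varphi_1(1/n,y^{(n)})+\varphi_2(0,y^{(n)})\le-1 .$$

### 3.3. Failure of the exact formula

To separate (1) from (2) we need the analogous statement for the exact formula. This kind of necessity is due to Ernst and Théra [5]. We include a proof of the version needed here, for $k$ functions with possibly nonclosed domains.

**Proposition 3.4.** *Let $f$ be a family and let $x_0\in\bigcap_i\operatorname{dom}f_i$. If every admissible family satisfies* (2) *at $x_0$, then $P$ is a closed linear subspace of $E$.*

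**Proof.** Let $x_0=0$ and use (5). Given a sequence $u_m\in U^\circ$, with components as in (14), put

$$\varphi_i=\sum_{m\ge1}2^{-m}\max(u_{i,m},-1),\qquad g_i=\max(f_i,\ \varphi_i+r+1).$$

The $\varphi_i$ are lower semicontinuous and convex, are finite on $\mathbb R_+A_i$, vanish at $0$, and have nonnegative sum. Thus $g$ is admissible and $0$ minimizes $\sum_ig_i$. Also, $g_i=\varphi_i+r+1$ on $A_i$.

By (2) there is $u\in E^*$ with $L^*u\in\prod_i\partial g_i(0)$. For $a\in A$ and $0<t\le1$,

$$\langle u,La\rangle\le\frac1t\sum_i\varphi_i(ta_i)=\sum_m2^{-m}\sum_i\max\big(\langle u_{i,m},a_i\rangle,-1/t\big).$$

Letting $t\searrow0$ and using monotone convergence gives

$$\langle u,d\rangle\le\sum_m2^{-m}\langle u_m,d\rangle\qquad(d\in U). \tag{17}$$

This excludes (I), which would allow us to choose $\langle u_m,d\rangle\le-2^m$. Hence (8) holds.

Let $\mu\in W$ with $\|\mu\|\le1/4$. By successive approximation, $\mu=\sum_m2^{-m}u_m|_Z$ with $\|u_m|_Z\|\le1$. By (17) there is $u\in E^*$ such that $\mu'=\mu-u|_Z\in W$ is nonnegative on $U$.

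Given $d\in U$, (8) provides $d_n\in U$ with $d+Md_n\to0$ in $E$. Lemma 2.2 gives

$$0\le\mu'(d)\le\mu'(d+Md_n)\longrightarrow0 .$$

Thus $\mu=u|_Z$. It follows that the restriction map $E^*\to Z^*$ has closed range.

By the closed range theorem, $Z$ is closed in $E$, so $\|\cdot\|_Z$ and $\|\cdot\|_E$ are equivalent on $Z$. By (8), $U-U\subset(1+M)\overline U$. Lemma 2.1(b) now shows that $U$ is a neighborhood of $0$ in $Z$, whence $P=Z$. $\square$

## 4. Sum formulas

### 4.1. Strong fuzzy sum formula

**Theorem 4.1.** *Let $f_1,\dots,f_k$ be lower semicontinuous convex functions on a Banach space $X$, and let $x_0\in\bigcap_i\operatorname{dom}f_i$. The following assertions are equivalent:*

(a) *$f$ satisfies* (WC) *or* (ND);

(b) *for every admissible $g$, $\{g_1,\dots,g_k,X^*\}$ is decouplable at each point of $\bigcap_i\operatorname{dom}f_i$;*

(c) *every admissible $g$ satisfies* (1) *at every point of $X$;*

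(d) *every admissible $g$ satisfies $\partial(\sum_ig_i)(x_0)\subset\Sigma^d(g;x_0)$.*

**Proof.** Both (WC) and (ND) pass to admissible families, so (a) implies (b) by Proposition 2.3.

By [10, Theorem 4.3], formula (1) holds for $g$ wherever $\{g_1,\dots,g_k,X^*\}$ is decouplable. Outside the common domain both sides of (1) are empty, by (4). Thus (b) implies (c).

Finally, (c) implies (d) by (4), and (d) implies (a) by Proposition 3.2. $\square$

We say that sets $D_1,\dots,D_k$ *guarantee* a formula if it holds at every point for every family with these domains.

**Corollary 4.2.** *Let $D_1,\dots,D_k$ be the domains of some family on a Banach space.*

(a) *They guarantee* (1) *if and only if* (ND) *holds or every family with these domains satisfies* (WC).

(b) *If the $D_i$ are closed, they guarantee* (1) *if and only if* (ND) *holds or every bounded sequence $(x_n)$ in $\prod_iD_i$ with $Lx_n\to0$ has a weakly convergent subsequence.*

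(c) *If $\bigcap_iD_i$ contains a closed bounded convex set which is not weakly compact, they guarantee* (1) *if and only if* (ND) *holds.*

**Proof.** For (a), apply Theorem 4.1 to each family with these domains.

The sequential condition in (b) is (WC) for the indicator functions of the $D_i$, and it implies (WC) for every family with these domains. So (b) follows from (a).

For (c), let $S$ be such a set and let $f$ be a family with these domains. By Baire's theorem, $\max_if_i$ is bounded above on a nonempty relatively open subset of $S$. It is therefore bounded above on $(1-t)y+tS$ for some $y\in S$ and $t\in(0,1)$. This set contains a sequence $(s_n)$ with no weakly convergent subsequence. The tuples $(s_n,\dots,s_n)$ violate (WC), and (a) applies. $\square$

**Remark 4.3.** For $k=2$, the assertions of Theorem 4.1 are also equivalent to the identity $(g_1+g_2)^{**}=g_1^{**}+g_2^{**}$ on $X^{**}$ for all admissible $g$. Indeed, by [4, Theorem 5] this identity is equivalent to the validity everywhere of Thibault's version of (1). The limiting set in that version lies between $\Sigma^+$ and $\Sigma^d$; see [10, Remark 2.4].

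### 4.2. Exact sum formula

For comparison, here is the corresponding form of the results of [2] and [5].

**Theorem 4.4.** *The domains of a family on a Banach space guarantee* (2) *if and only if $P$ is a closed linear subspace of $E$.*

**Proof.** Necessity is Proposition 3.4. For sufficiency we use the Attouch–Brezis theorem [2]: the exact rule holds for two proper lower semicontinuous convex functions on a Banach space when the difference of their domains generates a cone which is a closed subspace.

Apply this in $X^k$ to $G(x_1,\dots,x_k)=\sum_ig_i(x_i)$ and the indicator function $\delta_\Delta$ of the diagonal. The relevant cone is $L^{-1}(P)$. If $x^*\in\partial(\sum_ig_i)(x)$, then

$$(x^*,0,\dots,0)\in\partial(G+\delta_\Delta)(x,\dots,x)=\prod_i\partial g_i(x)+\Delta^\perp .$$

Adding the components gives $x^*\in\sum_i\partial g_i(x)$. The opposite inclusion always holds. $\square$

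### 4.3. Examples

All three levels of accuracy occur in a single scale of classical spaces.

**Corollary 4.5.** *Let $X=L^1(\mathbb R)$ and $D_1=D_2=L^1\cap L^p$, where $1\le p\le\infty$. These domains guarantee* (2) *if and only if $p=1$. They guarantee* (1) *if and only if $p<\infty$.*

**Proof.** The set $L^1\cap L^p$ is the domain of the lower semicontinuous convex function $\|\cdot\|_p$. We have $P=Z=L^1\cap L^p$, with complete norm $\|\cdot\|_1+\|\cdot\|_p$. This space is closed in $L^1$ only for $p=1$, so the first assertion follows from Theorem 4.4.

The common domain contains the closed bounded convex set $\{x\mid\|x\|_1\le1,\ \|x\|_\infty\le1\}$. This set contains the functions $\mathbf 1_{[n,n+1]}$ and is therefore not weakly compact. By Corollary 4.2(c), it remains to decide (ND). For $p=1$ it clearly holds.

Let $1<p<\infty$, with conjugate exponent $p'$. By the Hahn–Banach theorem, every element of $Z^*$ is given by a function $w_1+w_2$ with $w_1\in L^\infty$ and $w_2\in L^{p'}$. The truncations of $w_2$ are bounded and converge to it in $L^{p'}$. Hence (ND) holds.

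Let $p=\infty$. The functionals $x\mapsto m\int_0^{1/m}x$ are bounded in $Z^*$; let $\mu$ be a weak* cluster point. The functions $e_n=\mathbf 1_{[0,1/n]}$ are bounded in $Z$ and tend to $0$ in $L^1$, whereas $\mu(e_n)=1$. By Lemma 2.2, (ND) fails. $\square$

The same computation gives (1) for every pair on $L^1(\mathbb R)$ whose cone $P$ equals $L^1\cap L^p$ with $1<p<\infty$. This covers, for example, two functions whose domain is the cone of nonnegative elements of that space.

The last result shows that the distinction made by (ND) is present in every nonreflexive space, already for closed domains.

**Corollary 4.6.** *Every nonreflexive Banach space $X$ contains a closed nonreflexive subspace $H$ and compact symmetric convex sets $Q_p$, $1\le p\le\infty$, such that the domains $D_1=H+Q_p$ and $D_2=H$ never guarantee* (2), *and guarantee* (1) *exactly when $1<p<\infty$.*

**Proof.** By James's criterion [9], a Banach space is nonreflexive if and only if there are bounded sequences $(y_n)$ in the space and $(\ell_m)$ in its dual with $\langle\ell_m,y_n\rangle=1$ for $m\le n$ and $\langle\ell_m,y_n\rangle=0$ for $m>n$.

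Take such sequences for $X$. The functionals $y_n^*=\ell_n-\ell_{n+1}$ are biorthogonal to $(y_n)$. The closed span $H$ of $(y_{2n})$ is nonreflexive by the same criterion.

Define $T:\ell^p\to X$ by $Tt=\sum_n2^{-n}t_ny_{2n-1}$, and let $Q_p$ be the image of the closed unit ball. That ball is compact for coordinatewise convergence, and $T$ is continuous on it for this topology. So $Q_p$ is compact and $D_1$ is closed.

The functionals $y^*_{2n-1}$ vanish on $H$ and recover the coordinates of $t$. Hence $(t,h)\mapsto Tt+h$ is injective, and by Lemma 2.1(a) it identifies $\ell^p\times H$ with $P=Z$. This space is not closed in $X$, since the images under $T$ of the unit vectors tend to $0$. By Theorem 4.4, formula (2) is not guaranteed.

Let $G_p$ be the closed span of the coordinate functionals in $(\ell^p)^*$. The restriction of $x^*\in X^*$ to $Z$ is

$$\big((2^{-n}\langle x^*,y_{2n-1}\rangle)_n,\ x^*|_H\big)\in G_p\times H^* .$$

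Using the $y_{2n-1}^*$ and Hahn–Banach extensions from $H$, we obtain $W=G_p\times H^*$. Thus (ND) holds exactly when $G_p=(\ell^p)^*$, that is, when $1<p<\infty$. The unit ball of $H=D_1\cap D_2$ is not weakly compact, so Corollary 4.2(c) completes the proof. $\square$

**Remark 4.7.** For every $p$ in Corollary 4.6, the origin belongs to the intrinsic core and to the quasi relative interior of $D_1-D_2$ (see [3, 7] for these notions). Neither of these relaxations of the Robinson–Rockafellar condition therefore implies (1) in any nonreflexive space. Thickening $H$ by the ellipsoid $Q_2$ guarantees the strong formula, while thickening it by the Hilbert cube $Q_\infty$ does not.
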